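# A Short Proof Separating Computational and Statistical Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational differential privacy (CDP) protects a dataset from efficient observers, while statistical differential privacy (SDP) protects it from all observers. Ghazi, Ilango, Kamath, Kumar, and Manurangsi (FOCS 2023) exhibited a task that a single curator can solve under the first notion but not under the second. They assume:

- keyless collision-resistant hash functions with short outputs,
- differing-inputs obfuscation for one public-coin sampler,
- non-interactive witness indistinguishable proofs.

We give a short, self-contained proof of their theorem from the same assumptions. Their three-stage SDP lower bound is replaced by a single experiment: flip a few random bits of the dataset and apply group privacy once. The conclusion also becomes stronger. We rule out $(\varepsilon,\delta)$-SDP mechanisms with $\delta=n^{-c}$ for every constant $c>0$, where the original theorem has $c=27$.

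## I. Introduction

Differential privacy [DMNS06, DKM+06] limits how much one record can influence the output distribution of an algorithm. Its usual, statistical form (SDP) constrains every test that could be applied to the output. Its computational form (CDP) [BNO08, MPRV09] constrains only the efficient tests; see [Vad17, MR25] for surveys. Vadhan asked whether a trusted curator gains anything from this relaxation.

**Question 1** (cf. [Vad17, Open Problem 10.6]). *In the single-curator model, can a task have a CDP mechanism and yet have no SDP mechanism?*

For data split between two parties, such a gap was established by McGregor et al. [MMP+10]. For a single curator, Groce, Katz, and Yerukhimovich [GKY11] excluded gaps for many low-dimensional tasks and for a range of black-box constructions. Bun, Chen, and Vadhan [BCV16] used witness indistinguishable proofs to separate CDP from *efficient* SDP.

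Ghazi, Ilango, Kamath, Kumar, and Manurangsi [GIK+23] then answered Question 1 affirmatively under three cryptographic assumptions. Theirs is the only proof we know of. It depends on showing that an SDP mechanism cannot approximately reconstruct every input from a dense subset of the hypercube. They prove this in three stages:

1. Sphere packing and a large matching in a distance graph give weak hardness of exact reconstruction.
2. A decomposition into blocks extends this to approximate reconstruction.
3. The Laplace mechanism and the private selection theorem of Liu and Talwar [LT19] amplify the failure probability.

*Our Contributions.* We show that none of these stages is needed. The lower bound follows from one inequality (Theorem 14), whose proof uses only averaging and group privacy.

**Theorem 2** (Informal version of Theorem 3). *Under the assumptions of [GIK+23], some task has an efficient CDP mechanism but no SDP mechanism with constant $\varepsilon$ and any inverse-polynomial $\delta$.*

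The new ingredient is the lower bound argument. The task and the mechanism are, up to presentation, those of [GIK+23], whose obfuscation assumption is specific to their circuits. Our privacy analysis condenses theirs. It uses a direct waiting-time argument to find hash collisions, and one chain of ordinary indistinguishability steps in place of two nested CDP proofs. We invoke no lemma of [GIK+23], and the only outside theorem in the proof is Hoeffding's inequality.

*Organization.* Section II explains the ideas and states the theorem. Sections III and IV give the definitions and the task. Section V analyzes the CDP mechanism, Section VI proves the SDP lower bound, and Section VII combines them. Section VIII closes with some remarks.

## II. Overview of the Results

### A. The Task and the CDP Mechanism

A dataset is a string $x\in\{0,1\}^n$. Accuracy is required only when $x$ lies in a set $\mathcal R$, a largest fiber of a hash function. The curator must publish two circuits that accept $x$, with a proof that one of them accepts only points of some Hamming ball of radius $r=n^{0.9}/2$.

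The mechanism of [GIK+23] obfuscates a circuit accepting the points of $\mathcal R$ that are close both to $x$ and to a noisy copy of $x$. Moving the center $x$ to a neighbor changes this circuit only at points of $\mathcal R$, and the noise makes any fixed point very unlikely to be affected. Anyone who could find affected points could therefore find many different ones, all with the same hash value. So these points are hard to find, and obfuscation hides the move.

With two circuits, the proof can rest on one while the other is moved. This device goes back to Feige and Shamir [FS90] and Naor and Yung [NY90].

### B. SDP Lower Bound

An unbounded observer can extract the center of the certified ball, and so obtains a point within distance $r$ of $x$. To see that this violates SDP, pick $d$ random coordinates. Consider the event that the extracted point is close to $x$ and agrees with $x$ on all of them.

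On input $x\in\mathcal R$, this event is almost as likely as success. Now flip the chosen coordinates of the input. The same event then says that the mechanism makes at most $r+d$ errors, and that these include every flipped coordinate.

If $x$ is uniform on the *whole cube*, the flipped input carries no information about which coordinates were flipped. The event therefore has probability at most about $n^{-0.1d}$. Restricting $x$ to $\mathcal R$ costs a factor $2^{o(\log^2 n)}$, which a suitable $d=o(\log n)$ absorbs. Over so short a distance, group privacy allows only a factor $n^{o(1)}$, a contradiction.

Flipping a single coordinate is the familiar way to show that privacy precludes blatant reconstruction (see [DN03, De12] and [GIK+23, Section VI]). Playing group privacy against a count is the idea behind packing bounds [HT10]. What shortens the present argument is that **the flipped dataset need not lie in $\mathcal R$**, so points of $\mathcal R$ never have to be paired with each other.

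### C. Final Steps

Together, the two arguments give the following.

**Theorem 3** (Main Result). *Suppose Assumptions 7, 8 and 9 hold, and let $\varepsilon_{\mathsf{CDP}}>0$ be a constant. Then there are polynomial-time computable utility functions $\mathbf u=\{u_n\}$ with the following properties.*

- *Some efficient $\varepsilon_{\mathsf{CDP}}$-CDP mechanism is $(1-o(1))$-useful for $\mathbf u$.*
- *For all constants $\varepsilon_{\mathsf{SDP}},\alpha,c>0$ and all large enough $n$, no $(\varepsilon_{\mathsf{SDP}},n^{-c})$-SDP mechanism, of any running time, is $\alpha$-useful for $u_n$.*

Taking $c=27$ gives [GIK+23, Theorem 5]. As in that theorem, the utility function and the mechanism are non-uniform: both know the hash value that defines $\mathcal R$.

## III. Preliminaries

We write $\|x-z\|$ for Hamming distance and $\mathrm{negl}(n)$ for a negligible function, meaning one that is $n^{-\omega(1)}$. PPT stands for probabilistic polynomial time. An *adversary* is a family of randomized polynomial-size circuits, so PPT adversaries are included. Two ensembles satisfy $P\approx^c Q$ if every adversary accepts them with probabilities that differ negligibly. As usual, the negligible function may depend on the adversary. We often omit the index $n$.

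### A. Datasets, Mechanisms, and Usefulness

Datasets are strings in $\{0,1\}^n$, and $x,x'$ are *adjacent* if $\|x-x'\|=1$. A *mechanism* $M$ is a randomized map from datasets to responses. A *utility function* $u$ assigns a bit to each pair of a dataset and a response. We call $M$ *$\alpha$-useful* for $u$ if $\Pr[u(x,M(x))=1]\ge\alpha$ for every $x$.

To allow arbitrary histograms $D\in\mathbb Z_{\ge0}^n$, precompose both $u$ and $M$ with the map $D\mapsto(\min\{D_i,1\})_{i\in[n]}$. This map fixes bit strings and sends adjacent histograms to adjacent or equal strings. Both parts of Theorem 3 therefore carry over.

### B. Notions of Differential Privacy

**Definition 4** (SDP [DMNS06, DKM+06]). A mechanism $M$ is *$(\varepsilon,\delta)$-SDP* if, for all adjacent $x,x'$ and all events $E$,
$$\Pr[M(x)\in E]\le e^{\varepsilon}\Pr[M(x')\in E]+\delta .$$

**Definition 5** (CDP [MPRV09]). An ensemble $\{M_n\}$ is *$\varepsilon$-CDP* if, for every sequence of adjacent pairs $x_n,x_n'$ and every adversary $\mathcal A$,
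$$\Pr[\mathcal A(M_n(x_n))=1]\le e^{\varepsilon}\Pr[\mathcal A(M_n(x_n'))=1]+\mathrm{negl}(n).$$

Applying any function to the output preserves SDP, since the preimage of an event is an event. Applying Definition 4 along a shortest path gives the following.

**Fact 6** (Group Privacy). *If $M$ is $(\varepsilon,\delta)$-SDP and $\|x-x'\|\le d$, then for every event $E$,*
$$\Pr[M(x)\in E]\le e^{\varepsilon d}\big(\Pr[M(x')\in E]+d\delta\big).$$

### C. Cryptographic Primitives

The three assumptions below are Assumptions 18, 22 and 26 of [GIK+23], with the underlying definitions written out. We need the second for only one hash value at each input length.

**Assumption 7** (Keyless Hashing, cf. [BKP18]). *There is a polynomial-time computable family $H_n:\{0,1\}^n\to\{0,1\}^{\gamma(n)}$, with $\gamma(n)=o(\log^2n)$, such that the following holds. For every $c_1>0$ there is $c_2>0$ such that every PPT algorithm, given $1^n$ and $n^{c_1}$ bits of advice, has negligible probability of outputting $n^{c_2}$ distinct strings with a common hash value.*

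Let $\upsilon$ be a value of $H_n$ with the most preimages, and put $\mathcal R=H_n^{-1}(\upsilon)$. Then
$$|\mathcal R|\ge 2^{n-\gamma}. \tag{1}$$

For a constant $\varepsilon_0>0$, set
$$p=\frac1{1+e^{\varepsilon_0}},\qquad r=\tfrac12 n^{0.9},\qquad \tilde r=pn+n^{0.6}.$$
*Randomized response* [War65] is the mechanism $\mathsf{RR}(x)=x\oplus\theta$, where the bits of $\theta$ are independent and each equals $1$ with probability $p$. Changing one bit of $x$ changes the probability of each output by a factor of at most $(1-p)/p=e^{\varepsilon_0}$.

For $a,\tilde a\in\{0,1\}^n$, let $C_{a,\tilde a}$ be the circuit
$$C_{a,\tilde a}(z)=\mathbb 1\big\{\,\|z-a\|\le r,\ \ \|z-\tilde a\|\le\tilde r,\ \ H_n(z)=\upsilon\,\big\}.$$
We call $a$ its *center*.

**Assumption 8** (Differing-Inputs Obfuscation, cf. [BGI+12, IPS15]). *For every constant $\varepsilon_0>0$ there is a PPT algorithm $\mathcal O$ with two properties.*

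- *Correctness: for all $a,\tilde a$ and all coins $\rho$, the circuit $\mathcal O(C_{a,\tilde a};\rho)$ computes the same function as $C_{a,\tilde a}$.*
- *Security: take any sequence of adjacent pairs $x,x'$, and let $\tilde x=x\oplus\theta$ with $\theta$ as above. Call $z$ a* differing input *if $C_{x,\tilde x}(z)\ne C_{x',\tilde x}(z)$. If every adversary given $\theta$ has negligible probability of outputting a differing input, then $\mathcal O(C_{x,\tilde x})\approx^c\mathcal O(C_{x',\tilde x})$.*

**Assumption 9** (NIWI [BOV07, GOS12, BP15]). *Every NP relation has a polynomial-time non-interactive proof system $(P,V)$ with three properties.*

- *Completeness: $V$ always accepts a proof that $P$ generates from a valid witness.*
- *Soundness: for every false statement and every proof, $V$ accepts with negligible probability.*
- *Witness indistinguishability: for every sequence of statements $s$ with valid witnesses $w_0,w_1$, we have $(s,P(s,w_0))\approx^c(s,P(s,w_1))$.*

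## IV. The Task and the Nearby Point Problem

Given $\varepsilon_{\mathsf{CDP}}$, choose a dyadic rational $p<1/2$ so close to $1/2$ that $\varepsilon_0=\ln\frac{1-p}{p}\le\varepsilon_{\mathsf{CDP}}/2$. Then $\mathsf{RR}$ can be sampled exactly with fair coins. Fix the corresponding obfuscator $\mathcal O$.

### A. The Task

Consider the NP relation in which $(b,a,\tilde a,\rho)$, with $b\in\{0,1\}$, is a witness for the statement $(1^n,\upsilon,\widehat C_0,\widehat C_1)$ when
$$\widehat C_b=\mathcal O(C_{a,\tilde a};\rho).$$
Let $(P,V)$ be a proof system for this relation, as in Assumption 9.

A *response* is a triple $y=(\widehat C_0,\widehat C_1,\pi)$ of two circuits and a proof, of total length at most $\ell(n)$. Here $\ell$ is a polynomial bounding the output length of the mechanism in Section V. We call $y$ *certified* if $V$ accepts $\pi$ as a proof of $(1^n,\upsilon,\widehat C_0,\widehat C_1)$.

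For large $n$, we may take this check to be deterministic and perfectly sound. This is automatic if $V$ is deterministic. Otherwise, use Adleman's trick [Adl78]: run $V$ independently $\ell+1$ times and require every run to accept. There are fewer than $2^{\ell+1}$ responses, and each one with a false statement passes with probability at most $2^{-\ell-1}$. So some choice of coins rejects all of these, and we hard-wire it. Completeness is unaffected.

**Definition 10** (The Task). For $y=(\widehat C_0,\widehat C_1,\pi)$, set $u_n(x,y)=1$ exactly when

- $x\notin\mathcal R$, or
- $y$ is certified and $\widehat C_0(x)=\widehat C_1(x)=1$.

This function is computable in polynomial time.

### B. From a Useful Response to a Nearby Point

**Lemma 11.** *For large $n$, there is a function $\mathrm{dec}$ from responses to $\{0,1\}^n$ such that, if $x\in\mathcal R$ and $u_n(x,y)=1$, then $\|\mathrm{dec}(y)-x\|\le r$.*

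*Proof.* If $y$ is not certified, let $\mathrm{dec}(y)=0^n$. Otherwise its statement has a witness. Take the lexicographically first one, $(b,a,\tilde a,\rho)$, and let $\mathrm{dec}(y)=a$.

If $x\in\mathcal R$ and $u_n(x,y)=1$, then $y$ is certified, and correctness of $\mathcal O$ gives $C_{a,\tilde a}(x)=\widehat C_b(x)=1$. Hence $\|x-a\|\le r$. ∎

## V. CDP Mechanism for the Task

For $b\in\{0,1\}$ and $a_0,a_1,x\in\{0,1\}^n$, define the following distribution.

> **Distribution $W_b(a_0,a_1;x)$.**
>
> 1. Independently for $j=0,1$, draw $\tilde x_j\leftarrow\mathsf{RR}(x)$ and coins $\rho_j$, and set $\widehat C_j=\mathcal O(C_{a_j,\tilde x_j};\rho_j)$.
> 2. Run $P$ on the statement $(1^n,\upsilon,\widehat C_0,\widehat C_1)$ with the witness $(b,a_b,\tilde x_b,\rho_b)$, obtaining $\pi$.
> 3. Output $(\widehat C_0,\widehat C_1,\pi)$.

The mechanism is $M(x):=W_0(x,x;x)$. It runs in polynomial time.

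**Theorem 12.** *Under Assumptions 7, 8 and 9, $M$ is $2\varepsilon_0$-CDP and $(1-o(1))$-useful for $\mathbf u$.*

### A. Moving the Center of One Circuit

Hoeffding's inequality [Hoe63] says that a sum of $n$ independent bits exceeds its mean by $t>0$ or more with probability at most $e^{-2t^2/n}$. The same bound holds for falling short of the mean.

Fix $x$ and $z$, and let $\tilde x\leftarrow\mathsf{RR}(x)$. Then $\|z-\tilde x\|$ is such a sum, with mean $pn+(1-2p)\|z-x\|$. Taking $z=x$ and $t=n^{0.6}$ gives
$$\Pr\big[\|x-\tilde x\|>\tilde r\big]\le e^{-2n^{0.2}}. \tag{2}$$
Taking $t=(1-2p)(r-1)-n^{0.6}=\Omega(n^{0.9})$ gives, for large $n$,
$$\Pr\big[\|z-\tilde x\|\le\tilde r\big]\le\eta:=e^{-\Omega(n^{0.8})}\qquad\text{whenever }\|z-x\|\ge r-1. \tag{3}$$

**Lemma 13.** *For every sequence of adjacent pairs $x,x'$, and $\tilde x\leftarrow\mathsf{RR}(x)$, we have $\mathcal O(C_{x,\tilde x})\approx^c\mathcal O(C_{x',\tilde x})$.*

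*Proof.* A differing input $z$ lies in $\mathcal R$ and satisfies $\|z-\tilde x\|\le\tilde r$. It is also farther than $r$ from one of $x,x'$, so $\|z-x\|\ge r-1$. By (3), each fixed string is therefore a differing input with probability at most $\eta$.

Suppose the lemma fails. By Assumption 8, there are an adversary $\mathcal A$ and a constant $k$ such that, for infinitely many $n$, $\mathcal A(\theta)$ is a differing input with probability at least $n^{-k}$. Choose $c_1$ so that $\mathcal A$ and $\upsilon$ can be described in $n^{c_1}$ bits. Let $K=n^{c_2}$ be the corresponding bound in Assumption 7.

With this advice, we build a set $S\subseteq\mathcal R$, initially empty. In each round, run $\mathcal A$ on a fresh $\theta$, and add its output to $S$ if it hashes to $\upsilon$.

Consider a large $n$ for which $\mathcal A$ succeeds as above, and condition on any history with $|S|<K$. The next output is a differing input outside $S$ with probability at least
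$$n^{-k}-K\eta\ \ge\ n^{-k}/2,$$
and such an output enlarges $S$. So the expected number of rounds until $|S|=K$ is at most $2Kn^k$. By Markov's inequality, $4Kn^k$ rounds yield $K$ distinct preimages of $\upsilon$ with probability at least $1/2$. This takes polynomial time, contradicting Assumption 7. ∎

### B. Proof of Theorem 12

*Usefulness.* By completeness, $M(x)$ is always certified. For $x\in\mathcal R$, the circuit $\widehat C_j$ accepts $x$ unless $\|x-\tilde x_j\|>\tilde r$. By (2), $M$ is $(1-2e^{-2n^{0.2}})$-useful.

*Privacy.* Fix a sequence of adjacent pairs $x,x'$. We first move both centers to $x'$, while the noisy copies are still drawn around $x$:
$$
\begin{aligned}
M(x)=W_0(x,x;x)&\approx^c W_0(x,x';x) &&\text{(Lemma 13)}\\
&\approx^c W_1(x,x';x) &&\text{(Assumption 9)}\\
&\approx^c W_1(x',x';x) &&\text{(Lemma 13)}\\
&\approx^c W_0(x',x';x) &&\text{(Assumption 9).}
\end{aligned}
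$$

The first and third steps change only the circuit whose witness is not used. Given that circuit, an adversary with $x,x',\upsilon$ hard-wired can generate the other circuit and the proof by itself. A distinguisher for either step would thus contradict Lemma 13.

The second and fourth steps change only which of two valid witnesses is given to $P$. Given a distinguisher for either step, fix the values of $\tilde x_0,\tilde x_1,\rho_0,\rho_1$ that maximize its advantage. This fixes the statement and both witnesses, and contradicts witness indistinguishability.

Finally, $W_0(x',x';x)$ and $W_0(x',x';x')=M(x')$ apply the same randomized map to the pair $(\tilde x_0,\tilde x_1)$. The probability of each value of this pair differs between the two by a factor of at most $e^{2\varepsilon_0}$. Hence, for every adversary $\mathcal A$,
$$
\begin{aligned}
\Pr[\mathcal A(M(x))=1]&\le\Pr[\mathcal A(W_0(x',x';x))=1]+\mathrm{negl}(n)\\
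&\le e^{2\varepsilon_0}\Pr[\mathcal A(M(x'))=1]+\mathrm{negl}(n).\qquad∎
\end{aligned}
$$

## VI. SDP Lower Bound for the Nearby Point Problem

This section uses no cryptography, and $\mathcal R$, $\gamma$ and $r$ may be arbitrary.

**Theorem 14.** *Let $\mathcal R\subseteq\{0,1\}^n$ have size at least $2^{n-\gamma}$. Let $N:\{0,1\}^n\to\{0,1\}^n$ be an $(\varepsilon,\delta)$-SDP mechanism such that $\Pr[\|N(x)-x\|\le r]\ge\alpha$ for all $x\in\mathcal R$. Then, for every integer $d\ge1$,*
$$\alpha\ \le\ \frac{dr}{n}+e^{\varepsilon d}\left(2^{\gamma}\Big(\frac{r+d}{n}\Big)^{d}+d\delta\right). \tag{4}$$

*Proof.* Draw $d$ coordinates from $[n]$ uniformly and independently, and let $I$ be the set of those drawn. Let $x^I$ denote $x$ with the bits in $I$ flipped. Define
$$E(x,I)=\big\{y\in\{0,1\}^n:\ \|y-x\|\le r\ \text{ and }\ y_i=x_i\text{ for all }i\in I\big\},$$
$$f(x)=\Pr[N(x)\in E(x,I)],\qquad g(x)=\Pr[N(x^I)\in E(x,I)],$$
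where the probabilities are over $I$ and the coins of $N$. Applying Fact 6 for each fixed $I$ and averaging gives
$$f(x)\le e^{\varepsilon d}\big(g(x)+d\delta\big)\qquad\text{for every }x. \tag{5}$$

The output $N(x)$ is independent of $I$. If it differs from $x$ in at most $r$ coordinates, then $I$ meets those coordinates with probability at most $dr/n$. Hence
$$f(x)\ge\alpha-dr/n\qquad\text{for every }x\in\mathcal R. \tag{6}$$

Now let $x$ be uniform in $\{0,1\}^n$, independently of $I$. Then $z=x^I$ is independent of $I$, and so is the error set $\Delta=\{i:N(z)_i\ne z_i\}$. If $N(z)\in E(x,I)$, then $|\Delta|\le r+d$ and $I\subseteq\Delta$. Given $\Delta$, the probability that $I\subseteq\Delta$ is $(|\Delta|/n)^d$. So the average of $g$ over the cube is at most $((r+d)/n)^d$. Since $g\ge0$ and $\mathcal R$ has density at least $2^{-\gamma}$,
$$g(x)\le2^{\gamma}\Big(\frac{r+d}{n}\Big)^d\qquad\text{for some }x\in\mathcal R. \tag{7}$$
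For this $x$, inequalities (5), (6) and (7) give (4). ∎

## VII. Putting Things Together: Proof of Theorem 3

Let $\mathbf u$ be as in Definition 10. Since $2\varepsilon_0\le\varepsilon_{\mathsf{CDP}}$, Theorem 12 gives the first part.

For the second part, let $n$ be large, and suppose $M'$ is $(\varepsilon_{\mathsf{SDP}},n^{-c})$-SDP and $\alpha$-useful for $u_n$. The mechanism $N=\mathrm{dec}\circ M'$ has the same privacy parameters. By Lemma 11 and (1), it satisfies the hypotheses of Theorem 14 with $r=n^{0.9}/2$.

Take $d=\lfloor\sqrt\gamma\rfloor+1$. Then $d=o(\log n)$, so $d$, $2^d$ and $e^{\varepsilon_{\mathsf{SDP}}d}$ are all $n^{o(1)}$. Since $\gamma\le d^2$,
$$2^{\gamma}\Big(\frac{r+d}{n}\Big)^d\le\Big(\frac{2^d(r+d)}{n}\Big)^d=\big(n^{-0.1+o(1)}\big)^d\le n^{-0.1+o(1)}.$$
Inequality (4) now gives
$$\alpha\le n^{-0.1+o(1)}+n^{-c+o(1)},$$
which is false for all large $n$. ∎

## VIII. Conclusion and Discussion

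The separation of [GIK+23] comes down to three short arguments: collecting hash preimages, moving two centers one at a time, and flipping about $\sqrt\gamma$ random bits. The last of these also shows where the hash length $o(\log^2 n)$ enters. It keeps the number of flipped bits at $o(\log n)$, so that group privacy loses only a factor $n^{o(1)}$. This is why every inverse-polynomial $\delta$ can be ruled out.

We have not weakened the cryptographic assumptions, and the task remains an artificial one. The security of the hash function and of the obfuscator is used only in Lemma 13. That lemma is therefore a natural place to look for a separation from more standard assumptions, a problem posed in [GIK+23].
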